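# Variance Reduction When Only the Mean Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact component evaluations are needed to find an $\varepsilon$-stationary point of a nonconvex average on $\mathbb R^d$ when only the average is assumed smooth. Let the mean be $L$-smooth with initial gap $F_0$, and let its $n$ components be $G$-Lipschitz and $\rho$-weakly convex, with $\rho\ge L$. Any of $n,G,\rho$ may be infinite, provided $N=\min\{n,G^2/\varepsilon^2\}$ is finite. We prove that the complexity is

$$\widetilde\Theta\Big(dN+d\,\min\big\{NL,\ \sqrt{Nd}\,\rho\big\}\frac{F_0}{\varepsilon^2}\Big).$$

The lower bound holds for all randomized algorithms once $d$, $G/\varepsilon$ and $LF_0/\varepsilon^2$ exceed a polylogarithmic threshold. With merely Lipschitz components, variance reduction therefore gains at most logarithmic factors. With weakly convex components it gains polynomial factors, without any assumed smoothness of the components. For fixed $L,\rho,F_0$, the rate is $dn+d^{3/2}\sqrt n/\varepsilon^2$ for finite sums with $n\ge d$. For expectations of possibly nondifferentiable losses with fixed $G$, it is $\min\{d^{3/2}/\varepsilon^3,d/\varepsilon^4\}$.

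## 1 Introduction

Derivative-free methods are often applied to objectives that are much more regular than the data defining them. Hinge, quantile and absolute losses have kinks, yet their expectations under a noisy label can be smooth. The method only evaluates individual losses, so it is unclear how much of this smoothness it can use.

Two baselines need no smoothness of the components. Finite-difference descent on a sum of $n$ terms costs $\mathcal O(dn/\varepsilon^2)$ evaluations, and two-point stochastic descent on Lipschitz samples costs $\mathcal O(d/\varepsilon^4)$ [Ghadimi and Lan, 2013, Shamir, 2017]. Recursive variance reduction replaces the factor $n$ by $\sqrt n$, but its cost is proportional to the mean-squared smoothness constant of the components [Fang et al., 2018, Ji et al., 2019]. That constant can cancel the whole gain. Splitting the second derivative of $x^2/2$ among $n$ convex components, on disjoint sets, already makes it $\sqrt n$.

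Chayti et al. [2026] considered variance reduction with a smooth mean and merely Lipschitz components, and obtained $\widetilde{\mathcal O}(\min\{d^{4/3}n^{2/3}/\varepsilon^{8/3},dn/\varepsilon^2\})$ by random search. Their setting raises a basic question: when can variance reduction work from smoothness of the mean, and how much can it gain?

**Contributions.** We answer this for an $L$-smooth mean and exact evaluations; see Table 1.

- **Variance reduction without smooth components.** A one-sided curvature bound on the components suffices. A few random three-point differences bound how much a component's gradient can change, and smoothness of the mean controls the average of these bounds. This gives the rate in the abstract (Theorem 4.1).
- **A matching lower bound.** The rate is optimal up to logarithms, jointly in $n,d,G,L,\rho,F_0,\varepsilon$, for $\rho\ge L$ and above the polylogarithmic threshold (Theorem 5.1). In particular, the factor $d^{3/2}$ is necessary.
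- **Lipschitz components.** Without a curvature bound, the better of the two baselines is optimal up to logarithms, above the same threshold. The first branch of the bound of Chayti et al. exceeds this optimum by a factor of at least $d^{1/3}$.
- **Subgradient feedback.** For expectations of Lipschitz, weakly convex losses, the same arguments give the tight first-order rate $\widetilde\Theta(\min\{\sqrt d/\varepsilon^3,1/\varepsilon^4\})$ under the same conditions (Theorem 6.1).

Table 1: Component evaluations needed for $\varepsilon$-stationarity of a smooth mean. Finite values of $L,G,\rho,F_0$ are treated as constants. Our lower bounds assume the conditions of Theorem 5.1.

| Result | Setting | Components | Complexity |
|---|---|---|---|
| Ji et al. [2019] | Finite sum | smooth | $\mathcal O(dn+d\sqrt n/\varepsilon^2)$ |
| Chayti et al. [2026] | Finite sum | Lipschitz | $\widetilde{\mathcal O}(\min\{d^{4/3}n^{2/3}/\varepsilon^{8/3},dn/\varepsilon^2\})$ |
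| **This work** | Finite sum | Lipschitz | $\widetilde\Theta(\min\{dn/\varepsilon^2,d/\varepsilon^4\})$ |
| **This work** | Finite sum | weakly convex | $\widetilde\Theta(dn+d\sqrt{n\min\{n,d\}}/\varepsilon^2)$ |
| **This work** | Stochastic | Lipschitz, weakly convex | $\widetilde\Theta(\min\{d^{3/2}/\varepsilon^3,d/\varepsilon^4\})$ |

## 2 Related Work

**Variance reduction.** We build on the recursive estimator of Fang et al. [2018]. Nested reference points are due to Zhou et al. [2018], and a binary tree of gradient differences appears in Arora et al. [2023]. These works assume smooth components. General methods for weakly convex or Lipschitz losses [Davis and Drusvyatskiy, 2019, Kornowski and Shamir, 2024] give the exponent $\varepsilon^{-4}$ in our setting.

**Importance sampling.** Known smoothness constants can serve as sampling weights [Horváth and Richtárik, 2019]. For linear models, leverage scores and local sensitivities replace such constants by dimension-dependent quantities [Agarwal et al., 2020, Raj et al., 2020]. Jambulapati et al. [2023] obtain weights for sums of norms from their values at random points. Our weights use the three-point stencil of Bergou et al. [2020] and apply to arbitrary weakly convex components.

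**Lower bounds.** The standard first-order bounds are those of Carmon et al. [2020] and Arjevani et al. [2023]. Peng et al. [2026] hide each direction in an exact average over all components, an idea we also use. Xia and Yuan [2026] and Zhang et al. [2026] prove dimension-dependent bounds for function values, which overlap with the cases $n=1$ and $n=\rho=\infty$ of Theorem 5.1. Hidden paths, with or without a clock, go back to local search and gradient-flow lower bounds [Zhang, 2006, Bubeck and Mikulincer, 2020]. Ou et al. [2026] and Zhou et al. [2026] established the first-order exponent $\varepsilon^{-2}$ in fixed dimension. The main new ingredient in our lower bound is a way to hide directions in weakly convex components while keeping their mean smooth.

## 3 Algorithmic Framework

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal P}f_\xi(x)$ over $\mathbb R^d$, with $f_\xi(x)$ jointly measurable and integrable in $\xi$. In a finite sum, $\mathcal P$ is uniform on $\{1,\dots,n\}$ and the algorithm chooses indices freely. We write $n=\infty$ for the stochastic setting, where it draws samples from $\mathcal P$ and may reuse them. Each exact value $f_\xi(x)$ costs one evaluation.

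### 3.1 Smoothness

**Assumption 3.1** (Smooth mean). The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le F_0$.

**Assumption 3.2** (Components). Each $f_\xi$ is $G$-Lipschitz, and $h_\xi:=f_\xi+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge L$. Setting $G=\infty$ or $\rho=\infty$ drops the corresponding requirement.

For example, let $f_\xi(x)=|\Psi_a(x)-b|$ with $\xi=(a,b)$. Both regularity conditions hold with finite constants if the models $\Psi_a$ are uniformly Lipschitz and smooth, and $b$ has a uniformly bounded conditional density.

Throughout, $\varepsilon\le G$ and $N:=\min\{n,G^2/\varepsilon^2\}<\infty$. Define

$$\mathcal C:=dN+d\min\{NL,\sqrt{Nd}\,\rho\}\,F_0/\varepsilon^2 .$$

### 3.2 Random directions

Suppose $\rho<\infty$. Fix a measurable subgradient selection $h'_\xi$ and put $h=\mathbb E h_\xi$. Since $h$ is convex and $2\rho$-smooth, $\mathbb E h'_\xi=\nabla h$. The three-point difference

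$$S_\xi(x;z):=h_\xi(x+z)+h_\xi(x-z)-2h_\xi(x)$$

satisfies

$$S_\xi(x;z)\ge0,\qquad \mathbb E_\xi S_\xi(x;z)\le2\rho\|z\|^2. \tag{1}$$

Let $s_1,\dots,s_J$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. For $\delta,R>0$ and $\|y-x\|\le\delta$, define a *fine probe* and a *coarse probe*:

$$a_\xi=\frac{2\sqrt d}{\delta}\Big(\max_jS_\xi(x;\delta s_j)+S_\xi(x;2(y-x))\Big),\qquad w_\xi=\rho R+\frac4R\max_jS_\xi(x;4\sqrt dRs_j).$$

Each costs $\mathcal O(J)$ evaluations.

**Lemma 3.3** (Probes). *Let $\beta=(13/16)^J$. For fixed $\xi,x,y$, each of the inequalities*

$$\|h'_\xi(y)-h'_\xi(x)\|\le a_\xi,\qquad \operatorname{diam}h'_\xi\big(B(x,R)\big)\le w_\xi$$

*holds with probability at least $1-\beta$. For every realization of the directions,*

$$\mathbb E_\xi a_\xi\le A_\delta:=20J\sqrt d\,\rho\delta,\qquad \mathbb E_\xi w_\xi\le129Jd\rho R.$$

The proof is in Appendix B.

### 3.3 Algorithm

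Set

$$\eta=\frac{\varepsilon}{2L},\qquad m=\max\Big\{1,\Big\lfloor\frac L\rho\sqrt{\frac Nd}\Big\rfloor\Big\},\qquad R=m\eta.$$

If $m\ge2$, also set $k=\lceil\log_2m\rceil$, $\nu=\varepsilon/(24k)$ and $J=\lceil C\log(2Nd)\rceil$, with $C$ a large absolute constant. Let $\widehat\nabla$ denote coordinate forward differences with increment $\nu/(4d\rho)$, and let $\operatorname{clip}_c$ be projection onto $B(0,c)$.

**Algorithm 1** Probed variance reduction. Start at the origin and repeat the following epoch, whose first point is denoted $x_0$.

1. Compute $g_0$ with $\mathbb E\|g_0-\nabla f(x_0)\|\le\varepsilon/8$, using $\mathcal O(dN)$ evaluations (Appendix C).
2. If $m\ge2$, choose weights. When $N=n$, compute the coarse probe $w_i$ of every component at $x_0$. Otherwise put $w_\xi=2G+2\rho R$. Let $\bar w=\mathbb E_\xi w_\xi$.
3. For $t=0,\dots,m-1$:
   - If $t>0$, let $2^e$ be the largest power of two dividing $t$, put $t'=t-2^e$, and set
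   $$g_t=g_{t'}+\mathrm{Diff}(x_{t'},x_t,2^e\eta)-\rho(x_t-x_{t'}).$$
   - Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, staying in place if $g_t=0$.

**Algorithm 2** $\mathrm{Diff}(x,y,\delta)$. Return the average of $b=\lceil\bar wA_\delta/\nu^2\rceil$ independent copies of the following vector $V$.

1. Draw $\xi$ from $w_\xi\mathcal P(d\xi)/\bar w$.
2. Compute its fine probe with fresh directions, and put $c=\min\{a_\xi,w_\xi\}$.
3. With probability $c/w_\xi$, compute $V=\frac{\bar w}{c}\operatorname{clip}_c\big(\widehat\nabla h_\xi(y)-\widehat\nabla h_\xi(x)\big)$. Otherwise set $V=0$.

The coarse probe decides which components to inspect. The fine probe decides which of those receive the $\mathcal O(d)$ evaluations needed for a gradient.

### 3.4 Error bound

**Lemma 3.4** (Difference estimator). *Every call to $\mathrm{Diff}$ in Algorithm 1 satisfies*

$$\mathbb E\big\|\mathrm{Diff}(x,y,\delta)-(\nabla h(y)-\nabla h(x))\big\|\le3\nu,$$

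*and uses $\mathcal O(J+d+J^3d^2\rho^2R\delta/\nu^2)$ evaluations in expectation.*

The proof is in Appendix B.

## 4 Variance Reduction Without Smooth Components

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the first $T=\lceil8LF_0/\varepsilon^2\rceil$ iterates of Algorithm 1, counted across epochs, satisfy $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\varepsilon$. The expected number of evaluations is $\mathcal O(\mathcal C\log^6(2Nd))$.*

The proof is in Appendix C. To obtain a fixed budget, run the method at accuracy $\varepsilon/6$, stop at six times the expected-cost bound, and return a random iterate. By Markov's inequality, the result is $\varepsilon$-stationary with probability at least $2/3$.

**Where $d^{3/2}$ comes from.** Over a distance $\delta$, component gradients change by $\widetilde{\mathcal O}(\sqrt d\rho\delta)$ on average. Their mean square can be far larger, but sampling by the probes makes the first moment the relevant one. About $d\rho^2\delta^2/\varepsilon^2$ component gradients then suffice to track the change. This reaches $N$ at $\delta\asymp\sqrt{N/d}\,\varepsilon/\rho$. Each such stretch costs $dN$ evaluations, and the whole path has length of order $F_0/\varepsilon$.

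## 5 Limitations of Variance Reduction

**Theorem 5.1.** *There are absolute constants $\Lambda_0,c>0$ such that the following holds. Let $\rho\ge L$ and $\Lambda=\Lambda_0+\log_2(2+NdLF_0/\varepsilon^2)$, and suppose*

$$\min\{d,\ G/\varepsilon,\ LF_0/\varepsilon^2\}\ge\Lambda^{11}.$$

*Suppose a randomized algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 3.1 and 3.2. Then its worst-case number of evaluations is at least $\mathcal C/\Lambda^c$. This remains true for twice continuously differentiable components.*

The proof is in Appendix D. Queries may lie anywhere, and the output need not have been queried. Taking $\rho=\infty$ gives $\widetilde\Theta(dNLF_0/\varepsilon^2)$, the better of the two baselines.

**Why weak convexity can hide a direction.** Consider the cap $y\mapsto(\lambda-\lambda\|y\|^2-\langle\zeta,y\rangle)_+$. It is $2\lambda$-weakly convex for every $\zeta$. If the coordinates of $\zeta$ are somewhat smaller than $\lambda$, lowering the constant term makes the cap vanish at almost every query of an algorithm that does not know $\zeta$. Yet $\|\zeta\|$ can be nearly $\sqrt d\lambda$. We give each component a cap and hide a unit direction in the average of the $n$ vectors $\zeta$. This needs $\lambda\approx\sqrt{n/d}$, and recovering the direction costs about $nd$ values. A smooth binary counter forces the algorithm to solve such problems one after another.

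## 6 Subgradient Feedback

Now let each query return both $f_\xi(x)$ and $h'_\xi(x)-\rho x$.

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2 hold with $\rho<\infty$. If $n>G^2/\varepsilon^2$, in particular in the stochastic setting, $\widetilde{\mathcal O}(\mathcal C/d)$ queries suffice. For every finite sum,*

$$\widetilde{\mathcal O}\big(n+\min\{nL,\sqrt n\,d^{3/4}\rho\}F_0/\varepsilon^2\big)$$

*queries suffice. Under the conditions of Theorem 5.1, $\widetilde\Omega(\mathcal C/d)$ queries are necessary.*

The proof is in Appendix E.

## 7 Limitations

The algorithm needs the problem parameters and accurate evaluations. The logarithmic powers, especially in the lower bound, are large and not optimized. We do not treat generalized $(L_0,L_1)$-smoothness or the possible gains from $\rho<L$. With subgradient feedback and $d<n\le G^2/\varepsilon^2$, our bounds can differ by a factor $d^{1/4}$.

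## 8 Conclusion

Above a polylogarithmic threshold, we determined the evaluation complexity of optimizing a smooth mean of Lipschitz or weakly convex components, up to logarithms. Smoothness of the mean alone does not permit variance reduction. A one-sided curvature bound on the components does, at an unavoidable price of $\sqrt d$ relative to the rate for smooth components. It remains open whether comparisons alone attain this rate.

## A Preliminaries

We use two standard results; see Vershynin [2018].

**Lemma A.1** (Gaussian concentration). *A 1-Lipschitz function $F$ of a standard Gaussian vector has variance at most $1$ and satisfies $\Pr(F-\mathbb EF\ge z)\le e^{-z^2/2}$ for $z\ge0$. A standard Gaussian $k\times D$ matrix has expected operator norm at most $\sqrt k+\sqrt D$.*

**Lemma A.2** (VC inequality). *Consider $n$ independent, identically distributed samples and a class of sets of VC dimension $V\ge1$. With probability at least $1-e^{-z}$, all empirical frequencies are within $\mathcal O(\sqrt{(V+z)/n})$ of their expectations. Boolean combinations of three halfspaces of $\mathbb R^D$ have VC dimension $\mathcal O(D)$.*

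## B Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Drop the index $\xi$. The function $H(z)=h(x+z)-h(x)-\langle h'(x),z\rangle$ is convex and nonnegative. It has subgradient $p=h'(x+v)-h'(x)$ at $v$, so $H(z)\ge\langle p,z-v\rangle$. Since $S(x;z)=H(z)+H(-z)$,

$$|\langle p,z\rangle|\le S(x;z)+\langle p,v\rangle,\qquad \langle p,v\rangle\le S(x;2v). \tag{2}$$

We have $\mathbb E\langle p,s_j\rangle^2=\|p\|^2/d$ and $\mathbb E\langle p,s_j\rangle^4\le3\|p\|^4/d^2$. By Paley–Zygmund, $|\langle p,s_j\rangle|\ge\|p\|/(2\sqrt d)$ with probability at least $3/16$. Hence this holds for some $j$ with probability at least $1-\beta$.

For the fine probe, apply (2) with $v=y-x$ and $z=\delta s_j$.

For the coarse probe, let $W=\sup_{\|v\|\le R}\|h'(x+v)-h'(x)\|$, and fix $v$ in this ball with $\|p\|\ge W/2$. Taking $z=4\sqrt dRs_j$ gives $S(x;z)\ge2R\|p\|-R\|p\|\ge RW/2$. Thus $w\ge2W$, which bounds the diameter.

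The bounds on the means follow from (1), after replacing each maximum by a sum. □

*Proof of Lemma 3.4.* Since $m\ge2$,

$$\tfrac14\varepsilon\sqrt{N/d}\le\rho R\le\tfrac12\varepsilon\sqrt{N/d}. \tag{3}$$

If $N<n$, then $G=\varepsilon\sqrt N$ and so $\bar w\le10\sqrt d\rho R$. In both cases $\bar w\le129Jd\rho R$.

*Variance and cost.* Condition on the history before the call. One copy of $V$ computes gradients with probability $\mathbb E_{\xi\sim\mathcal P}[c]/\bar w\le A_\delta/\bar w$, and $\|V\|\le\bar w$. Hence $\mathbb E\|V\|^2\le\bar wA_\delta$, and the average has variance at most $\nu^2$. The expected cost is

$$\mathcal O\big(b(J+d\min\{1,A_\delta/\bar w\})\big)=\mathcal O\big(J+d+(J\bar wA_\delta+dA_\delta^2)/\nu^2\big).$$

This gives the stated cost because $\delta\le R$.

*Bias.* Let $p=h'_\xi(y)-h'_\xi(x)$, and let $\hat p$ be its finite-difference version. Then $\mathbb EV=\mathbb E_{\xi\sim\mathcal P}\operatorname{clip}_c(\hat p)$, with the fresh directions also averaged out. A forward difference at $x$ with increment $\mu$ errs in coordinate $j$ by at most $S_\xi(x;\mu e_j)/\mu$. By (1), $\mathbb E_\xi\|\hat p-p\|\le4d\rho\mu=\nu$.

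Let $\Omega_\xi=\operatorname{diam}h'_\xi(B(x_0,R))$ if $N=n$, and $\Omega_\xi=w_\xi$ otherwise. This quantity is fixed at the start of the epoch, and $\|p\|\le\Omega_\xi$. Since clipping is nonexpansive,

$$\|\operatorname{clip}_c(\hat p)-p\|\le\|\hat p-p\|+\Omega_\xi\big(\mathbf 1\{\|p\|>a_\xi\}+\mathbf 1\{\Omega_\xi>w_\xi\}\big).$$

Average over the whole epoch. By Lemma 3.3, the last term has expectation at most $2\beta\,\mathbb E_\xi\Omega_\xi$, and $(1-\beta)\mathbb E_\xi\Omega_\xi\le129Jd\rho R$. By (3) and the choice of $J$, this term is at most $\nu$. Adding the three errors proves the claim. □

## C Proof of Theorem 4.1

*Initial estimate.* If $N=n$, take coordinate differences of $f$ with a sufficiently small increment. This costs $n(d+1)$ evaluations.

Otherwise, as in Shamir [2017], use a symmetric two-point estimator: $\frac{f_\xi(x_0+\mu z)-f_\xi(x_0-\mu z)}{2\mu}z$, with $z$ standard Gaussian. Its mean is $\mathbb E\nabla f(x_0+\mu z)$, which is within $L\mu\sqrt d$ of $\nabla f(x_0)$. Its scalar factor is odd and $G$-Lipschitz in $z$, so has fourth moment $\mathcal O(G^4)$ by Lemma A.1. The estimator therefore has second moment $\mathcal O(dG^2)$. An average of $\mathcal O(dN)$ copies with small $\mu$ has the required accuracy.

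*Convergence.* Each $g_t$ is built from $g_0$ by at most $k$ differences. By Lemma 3.4, $\mathbb E\|g_t-\nabla f(x_t)\|\le\varepsilon/8+3k\nu=\varepsilon/4$. The same bound is immediate when $m=1$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|g_t-\nabla f(x_t)\|+\tfrac L2\eta^2.$$

Summing,

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\frac{F_0}{\eta T}+\frac\varepsilon2+\frac\varepsilon4\le\varepsilon.$$

*Cost.* If $m=1$, an epoch costs $\mathcal O(dN)$. Otherwise, the values of $\delta$ in an epoch sum to at most $kR$. By Lemma 3.4 and (3), its expected cost is

$$\mathcal O\big(dN+JN+m(J+d)+J^3k^3d^2\rho^2R^2/\varepsilon^2\big)=\mathcal O\big(dN\log^6(2Nd)\big).$$

There are at most $1+T/m$ epochs, and $1/m\le2\min\{1,\frac\rho L\sqrt{d/N}\}$. Multiplying proves the theorem. □

## D Proof of Theorem 5.1

Notation in Sections D.1–D.4 is local. Fix integers $n,D,K\ge1$, put $T=2^K$, and suppose

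$$\Lambda\ge\Lambda_0+\log_2(nDT),\qquad D\ge\Lambda^2.$$

Set $\sigma=\max\{1,\sqrt{n/D}\}$ and $\lambda=\Lambda\sigma$. All implied constants are absolute, and $\Lambda_0$ is sufficiently large relative to them.

**Proposition D.1.** *There are random $C^2$ functions $f_1,\dots,f_n$ on $\mathbb R^{1+(K+1)D}$, with average $f$, such that:*

1. *With probability at least $0.95$, each $f_i$ is $\Lambda^{10}\sqrt n$-Lipschitz and $\Lambda^{10}\sigma$-weakly convex, $f$ is $\Lambda^{10}$-smooth, and $f(0)-\inf f\le\Lambda^{10}T$.*
2. *An algorithm making fewer than $T\lfloor nD/2\rfloor$ evaluations outputs a point with $\|\nabla f\|\le1/10$ with probability at most $0.1$.*

### D.1 Construction

A point $x=(u,y_0,\dots,y_K)$ consists of a *clock* $u\in\mathbb R$ and *registers* $y_j\in\mathbb R^D$. Advancing the clock will decrease the objective only while the registers follow hidden centers $\gamma_j(u)$.

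Let $\theta(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ and $1$. Define

$$\phi(z)=4\int_0^z\theta,\qquad \chi(z)=1-\theta(4z-1),\qquad q(y)=\sqrt{1+\|y\|^2}.$$

Thus $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[1/2,\infty)$. Convexity of $\theta$ on $[0,1/2]$ gives

$$\chi(z)\ge1/2\ \Longrightarrow\ 1-\chi(z)\le|\chi'(z)|. \tag{4}$$

**Schedule.** Clock time is divided into nested *blocks*.

- The *body* of a level-0 block has three phases: *on*, *hold*, *off*.
- The body of a level-$j$ block, $j\ge1$, consists of two level-$(j-1)$ blocks.
- For $j<K$, the body is followed by four phases: *rise*, *write*, *erase*, *fall*.

Level-$j$ phases have length $\ell_j=2^j\Lambda^8$. A level-$j$ block with $j<K$ then has length $(4j+7)\ell_j$. The single level-$K$ block is $[0,B]$, where $B=(4K+3)\ell_K$. Its $T$ level-0 blocks are called *stages*. Within a phase, $\vartheta$ denotes $\theta$ of the elapsed fraction of that phase.

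**Keys.** Let $r_0=1$ and $r_j=2^j\Lambda^3$ for $j\ge1$. Draw independent vectors $\zeta_{it}\sim\mathcal N(0,\frac nDI_D)$, and put $v_t=\frac1n\sum_i\zeta_{it}$. All centers start at $0$ and change only as follows.

- At the start of stage $t$, $\gamma_0$ jumps to the *key* $v_t$.
- In a level-$j$ write phase, $\gamma_{j+1}$ moves to a fresh independent key with law $\mathcal N(0,r_{j+1}^2I_D/D)$.
- In a level-$j$ erase phase, $\gamma_j$ moves to $0$.

Moves follow line segments, parametrized by $\vartheta$. There are at most $3T$ keys. The final value of $\gamma_K$ is the *last key*.

**Penalties.** Put $E_K(u)=\phi(u)-\phi(u-B-1)$ and $E_{-1}=0$. For $0\le j<K$, let $E_j=0$ outside level-$j$ blocks. Inside such a block, let $u_0$ be its start, or the start of its hold phase if $j=0$. Set

$$E_j(u)=\begin{cases}\phi(u-u_0)&\text{body},\\(1-\vartheta)\phi(u-u_0)+\vartheta E_{j+1}(u)&\text{rise},\\E_{j+1}(u)&\text{write and erase},\\(1-\vartheta)E_{j+1}(u)&\text{fall}.\end{cases}$$

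Throughout this block, $E_{j+1}=\phi(u-u_0')$ for some $u_0'\le u_0$. Hence the $E_j$ are $C^2$, and

$$0\le E_0\le\dots\le E_K,\qquad E_j=\mathcal O(\Lambda\ell_j),\qquad |E_j'|+|E_j''|=\mathcal O(\Lambda). \tag{5}$$

For $u\le B$, call register $j\ge1$ *armed* if $\gamma_j(u)\ne0$. Call register $0$ armed in the level-0 phases off, rise, write and erase. In these cases $u-u_0\ge\ell_j$ (with $u_0=0$ for $j=K$), and the fall phase has not begun. Therefore

$$\text{register }j\text{ armed}\ \Longrightarrow\ E_j\ge\ell_j\ \text{ and }\ E_j'\ge4. \tag{6}$$

Let $\chi_j=\chi(\|y_j-\gamma_j(u)\|/r_j)$ and $\Pi_j=\prod_{k\ge j}\chi_k$, with $\Pi_{K+1}=1$. Define

$$P=\sum_{j=0}^K(E_j-E_{j-1})(1-\Pi_j)=\sum_{j=0}^KE_j\Pi_{j+1}(1-\chi_j). \tag{7}$$

Thus the penalty is $E_j$ when $j$ is the highest register far from its center. The jumps of $\gamma_0$ do not affect regularity, because $E_0$ vanishes throughout each on phase.

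**Caps.** Let $\Gamma_t(u)$ equal $\vartheta$, $1$, $1-\vartheta$ in the on, hold and off phases of stage $t$, and $0$ elsewhere. Define the *gate* $g_t=\Gamma_t\Pi_1$ and

$$a(g,y;\zeta)=\lambda\big(20g-q(y)\big)-\langle\zeta,y\rangle.$$

With independent $U_t$ of density $\theta'$ on $[0,1]$, let

$$M(a_1,\dots,a_T)=\mathbb E\max\{0,a_1-\lambda U_1,\dots,a_T-\lambda U_T\},\qquad \psi(a)=\mathbb E(a-\lambda U_1)_+.$$

The function $M$ ignores negative arguments, and reduces to $\psi$ when all but one are negative. Its gradient is nonnegative with sum at most $1$. Integration by parts and Cauchy–Schwarz give $\|\nabla^2M\|\le\lambda^{-1}(\int_0^1\theta''^2/\theta')^{1/2}=\sqrt{40}/\lambda$. Also $\psi'(a)=\theta(a/\lambda)$. Put

$$Z_i=M\big((a(g_t,y_0;\zeta_{it}))_{t\le T}\big)-\mathbb E_\zeta\,\psi\Big(a\Big(\sum_tg_t,y_0;\zeta\Big)\Big),$$

where $\zeta$ is an independent copy of $\zeta_{11}$.

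**Components.** Define $c$ by $c(0)=0$ and $c'(u)=-1+2\theta(u-B)$. Let $Q$ be a convex radial $C^2$ function with Hessian $\mathcal O(\Lambda^3)$, equal to $\|y\|^2/2$ for $\|y\|\le3$ and of radial slope $\Lambda^3$ for $\|y\|\ge4$. Finally,

$$f_i(x)=c(u)+Q(y_0)+\sum_{j=1}^Kq(y_j)+P(x)+Z_i(x).$$

### D.2 Regularity

Write $\hat\zeta=(\sigma,\zeta)\in\mathbb R^{1+D}$.

**Lemma D.2.** *With probability at least $0.95$, the following hold.*

1. *Every level-$j$ key has norm at most $2r_j$.*
2. *For every set $S$ of pairs $(i,t)$ and every unit vector $e$, $\ \sum_S\langle\zeta_{it},e\rangle^2=\mathcal O(n+\Lambda\sigma^2|S|)$.*
3. *For every $t$ and every halfspace $H$, including $H=\mathbb R^D$,*
$$\Big\|\frac1n\sum_i\mathbf 1_H(\zeta_{it})\hat\zeta_{it}\hat\zeta_{it}^\top-\mathbb E\big[\mathbf 1_H(\zeta)\hat\zeta\hat\zeta^\top\big]\Big\|=\mathcal O(\Lambda\sigma).$$

*Proof.* Item 1 fails with probability at most $3Te^{-D/2}$. For item 2, apply Lemma A.1 to the normalized matrix with rows in $S$, taking $z^2=6\Lambda|S|$. There are at most $e^{\Lambda k}$ sets of size $k$, so the failure probability is at most $\sum_{k\ge1}e^{-2\Lambda k}$.

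If $n\le D$, both matrices in item 3 have norm $\mathcal O(\Lambda)$, using item 2 for the first. Suppose $n>D$, so that $\sigma^2=n/D$. For a unit vector $e\in\mathbb R^{1+D}$, truncate $\langle\hat\zeta,e\rangle^2$ at $b=C\Lambda\sigma^2$, with $C$ large. If $S$ is the set of indices exceeding $b$, then

$$b|S|\le\sum_{i\in S}\langle\hat\zeta_{it},e\rangle^2\le\mathcal O(n)+b|S|/2.$$

These indices thus contribute $\mathcal O(1)$ to the average. Truncation changes the expectation by $\mathcal O(\sigma^2e^{-\Lambda})=\mathcal O(1)$. The truncated function is

$$\int_0^b\mathbf 1\{\zeta\in H,\ \langle\hat\zeta,e\rangle^2>z\}\,dz.$$

By Lemma A.2, its deviation is $\mathcal O(b\sqrt{D/n})=\mathcal O(\Lambda\sigma)$, uniformly in $H,e,t$, except with probability $Te^{-D}$. □

We work on this event until the end of Section D.3. Near any point at most one gate is nonzero. Hence $Z=\frac1n\sum_iZ_i$ is locally $Z^t(g_t,y_0)$ for some $t$, where $Z^t(g,y)$ is obtained by setting gate $t$ to $g\in[0,1]$ and the other gates to $0$.

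**Lemma D.3** (Cancellation). *The gradient and Hessian of $Z^t$ are $\mathcal O(\Lambda^2)$, and $Z^t(g,0)=0$. For $\|y\|\le4$,*

$$\nabla_yZ^t(0,y)=\mathcal O(1/\Lambda),\qquad \nabla_yZ^t(g,y)=-v_t+\mathcal O(1/\Lambda)\quad\text{if }g\ge1/2.$$

*Proof.* The identity at $y=0$ follows from the definition. Fix $(g,y)$, and write $a_{it'}$ for the arguments of $M$.

*Exceptional components.* Let $S=\{(i,t'):|\langle\zeta_{it'},y\rangle|>\lambda\|y\|\}$. Lemma D.2(2) gives $\lambda^2|S|=\mathcal O(n+\Lambda\sigma^2|S|)$, so $|S|=\mathcal O(n/\lambda^2)$. Let $I$ be the set of indices $i$ occurring in $S$, and let $S'=S\cup(I\times\{t\})$. If $t'\ne t$ and $(i,t')\notin S$, then $a_{it'}<0$, and $M$ ignores it locally. For every unit vector $e$, Lemma D.2(2) also gives

$$\sum_{S'}\langle\nabla a_{it'},e\rangle^2=\mathcal O(\lambda^2|S|+n)=\mathcal O(n).$$

The indices in $I$ therefore contribute $\mathcal O(\sqrt{|S|/n})=\mathcal O(1/\lambda)$ to the gradient of the average of the $M$ terms. They contribute $\mathcal O(1/\lambda+\lambda|I|/n)=\mathcal O(1/\lambda)$ to its Hessian. The same bounds hold with $\psi(a_{it})$ or $a_{it}$ in place of $M$.

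*Main term.* Up to these errors, the derivatives of $Z^t$ are those of $\frac1n\sum_i\psi(a_{it})-\mathbb E_\zeta\psi(a)$. We can write $\nabla a=A\hat\zeta$, where $A$ is independent of $\zeta$ and $\|A\|=\mathcal O(\Lambda)$. The matrix $\nabla^2a$ is also independent of $\zeta$, with norm $\mathcal O(\lambda)$. Thus

$$\nabla\psi(a)=\psi'(a)A\hat\zeta,\qquad \nabla^2\psi(a)=\psi''(a)A\hat\zeta\hat\zeta^\top A^\top+\psi'(a)\nabla^2a.$$

As functions of $\zeta$, $\psi'(a)$ and $\psi''(a)$ are signed mixtures of halfspace indicators, of total mass $1$ and $\mathcal O(1/\lambda)$ respectively. The first column of $\hat\zeta\hat\zeta^\top$ is $\sigma\hat\zeta$, and its first entry is $\sigma^2$. Lemma D.2(3) therefore bounds the deviations of the three terms by

$$\mathcal O(\Lambda\cdot\Lambda),\qquad \mathcal O(\lambda^{-1}\Lambda^2\cdot\Lambda\sigma),\qquad \mathcal O(\lambda\cdot\Lambda/\sigma).$$

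Each is $\mathcal O(\Lambda^2)$.

*Closed and open gates.* Suppose $\|y\|\le4$ and $|\langle\zeta,y\rangle|\le\lambda\|y\|$. If $g=0$, then $a<0$ and $\psi'(a)=0$. If $g\ge1/2$, then $a\ge\lambda(10-\sqrt{17}-4)>\lambda$ and $\psi'(a)=1$. The remaining $\zeta$ contribute $\mathcal O(\lambda e^{-\Lambda^2/4})=\mathcal O(1/\Lambda)$ to the expected gradient. Up to $\mathcal O(1/\Lambda)$, the vector $\nabla_yZ^t$ is therefore $0$ in the first case, and $\frac1n\sum_i\nabla_ya_{it}-\mathbb E\nabla_ya=-v_t$ in the second. □

*Proof of Proposition D.1(1).* Apart from the jumps of $\gamma_0$, the first two derivatives of $\gamma_j$ are $\mathcal O(r_j/\ell_j)=\mathcal O(\Lambda^{-5})$. Those of $\Pi_j$ are $\mathcal O(1/r_j)$, since the radii grow geometrically. By (5) and (7), those of $P$ are $\mathcal O(\Lambda^9)$. Together with Lemma D.3, this proves the smoothness of $f$.

Each function $x\mapsto a(g_t,y_0;\zeta_{it})$ has Hessian $\mathcal O(\lambda)$ and gradient $\mathcal O(\Lambda\sqrt n)$. Maxima and expectations preserve weak convexity and Lipschitz bounds. The expectation subtracted in $Z_i$ has gradient and Hessian $\mathcal O(\lambda)$, because $\|\mathbb E\nabla a\nabla a^\top\|=\mathcal O(\lambda^2)$. This proves the bounds on $f_i$.

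Finally, $P\ge0=P(0)$, $q\ge q(0)$ and $c\ge-B-1$. Lemma D.3 gives $|Z|=\mathcal O(\Lambda^2\|y_0\|)$, so $Q+Z\ge-\mathcal O(\Lambda^3)$. The gap is therefore $\mathcal O(B)=\mathcal O(\Lambda^9T)$. □

### D.3 Stationary points

**Lemma D.4.** *If $\|\nabla f(x)\|\le1/10$, then $y_K$ is within $r_K/2$ of the last key.*

*Proof.* By (5) and (7), $-\partial P/\partial\chi_j\ge\Pi_0E_j\ge0$. Hence $\nabla_{y_j}P$ is a nonnegative multiple of $y_j-\gamma_j$, and

$$\|\nabla_{y_j}P\|\ge\frac{\Pi_0E_j}{r_j}\,\big|\chi'(\|y_j-\gamma_j\|/r_j)\big|. \tag{8}$$

The vector $\nabla_{y_0}P$ vanishes when $\|y_0\|\ge3$. Since $\nabla Z=\mathcal O(\Lambda^2)$ and $Q$ has slope $\Lambda^3$ beyond radius $4$, stationarity forces $\|y_0\|\le4$. It also gives $\nabla_{y_j}P=\mathcal O(\Lambda^2)$ for every $j$.

By the chain rule through the gate, $\partial_uZ$ and $\nabla_{y_j}Z$ for $j\ge1$ are $\mathcal O(1/\Lambda)$. Moving centers contribute $-\sum_j\langle\nabla_{y_j}P,\gamma_j'\rangle=\mathcal O(1/\Lambda)$ to $\partial_uP$. Therefore

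$$\partial_uf=c'(u)+\Sigma+\mathcal O(1/\Lambda),\qquad \Sigma:=\sum_jE_j'\Pi_{j+1}(1-\chi_j). \tag{9}$$

Suppose $u\le B$, so that $c'(u)=-1$. We first examine the unarmed registers.

- If $j\ge1$ and $\gamma_j=0$, then $\chi_j=1$. Otherwise $\|y_j\|>r_j/4$, and the radial derivative of $f$ in $y_j$ exceeds $1/2$.
- Outside the stages and in on phases, $E_0=E_0'=0$. We may replace $\chi_0$ by $1$ without affecting (8) or (9).
- Consider a level-0 fall phase, or a hold phase with $\Pi_1\ge1/2$. Lemma D.3 gives $\nabla_{y_0}f=\nabla Q(y_0)-\gamma_0+\nabla_{y_0}P+\mathcal O(1/\Lambda)$. Since $\|\gamma_0\|\le2$, this excludes $\|y_0\|\ge3$. It then forces $\|y_0-\gamma_0\|<1/4$, so $\chi_0=1$.

There are now three cases.

1. If $\Pi_1<1/2$, then by (6) the terms of $\Sigma$ with $j\ge1$ sum to at least $4(1-\Pi_1)>2$. The term $j=0$ is nonnegative, since $E_0'<0$ only in fall phases. Thus $\Sigma>2$.
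2. If $\Pi_1\ge1/2$ and $\Pi_0<1/2$, every register with $\chi_j<1$ is armed. Thus $\Sigma\ge4(1-\Pi_0)>2$.
3. If $\Pi_0\ge1/2$, every register with $\chi_j<1$ is again armed. By (4), (6) and (8), $1-\chi_j=\mathcal O(\Lambda^2r_j/\ell_j)=\mathcal O(\Lambda^{-3})$. By (5) and $K<\Lambda$, $\Sigma=\mathcal O(1/\Lambda)$.

In every case (9) gives $|\partial_uf|>1/2$, a contradiction. Hence $u>B$. If now $\chi_K=0$, then $\partial_uf=c'(u)+E_K'(u)\ge1$, again a contradiction. So $\chi_K>0$. □

### D.4 The last key is hard to find

*Proof of Proposition D.1(2).* We now use the unconditioned distribution. Fix the algorithm's randomness, and treat its output as one more query. Divide the queries into at most $T$ rounds of $\lfloor nD/2\rfloor$ queries each.

At the start of round $t$, disclose all $\zeta_{it'}$ with $t'<t$, and all keys created before stage $t$. For each query $(i,x)$ in that round, also disclose $\langle\zeta_{it},y_0\rangle$. The last key is never disclosed. Call the query *blind* if

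- $\|y_j-p\|>r_j/2$ for every level $j$ and every undisclosed level-$j$ key $p$, including $v_t$; and
- $|\langle\zeta_{it'},y_0\rangle|<\lambda q(y_0)$ for every $t'>t$.

*The disclosed data determine the reply to a blind query.* If $u$ precedes stage $t$, all centers are known, and so is $P$. Otherwise, consider the most recently completed key at clock time $u$, and let $j$ be its level. This key is undisclosed. By the schedule, $\gamma_j$ still equals it. Moreover, the only higher center that can be moving is $\gamma_{j+1}$, during a level-$j$ write phase. Blindness gives $\chi_j=0$, so

$$P=E_j+\sum_{k>j}(E_k-E_{k-1})(1-\Pi_k).$$

In that write phase, the term $k=j+1$ vanishes. Every remaining center rests at $0$, at a disclosed key, or at an undisclosed key, and in the last case its factor is $0$. Hence $P$ is determined.

A gate $g_{t'}$ can be nonzero only in the body of stage $t'$, where the higher centers are at rest. For $t'\le t$ these centers are known. For $t'>t$, the last key created before that stage has level at least $1$ and is undisclosed, so $g_{t'}=0$. The second blindness condition then makes argument $t'$ of $M$ negative. The arguments with $t'\le t$ are known. Hence $Z_i$ is determined.

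*All queries are blind with high probability.* Run the algorithm against an ideal oracle that always replies by the rule just described. Its queries are functions of disclosed data. Given these data, the vectors $\zeta_{it'}$ with $t'>t$ and all undisclosed keys other than $v_t$ retain their original laws.

Conditioning successively on the adaptive linear measurements shows that $(\zeta_{it})_{i\le n}$ is Gaussian with covariance $\frac nD(I-W)$. Here $W$ is the projector onto the span of the measurements. That span has an orthonormal basis whose vectors each involve a single index $i$. The conditional covariance of $v_t$ is therefore at most $I/D$, and its trace is

$$1-\frac nD\cdot\frac{\operatorname{rank}W}{n^2}\ge\frac12.$$

By Lemma A.1, $\|y_0-v_t\|$ has conditional mean at least $\sqrt{1/2-1/D}\ge0.7$. It is thus at most $1/2$ with probability at most $e^{-D/50}$. After scaling, the same bound applies to every other undisclosed key. Each inequality in the second blindness condition fails with probability at most $2e^{-\Lambda^2/2}$.

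There are at most $4T^2nD\le4e^{2\Lambda}$ such events in total. Hence all ideal queries are blind with probability at least $0.95$. In that case the real and ideal runs agree, by induction on the queries, and the output misses the last key. Lemmas D.2 and D.4 complete the proof. □

### D.5 Rescaling

Return to the parameters of Theorem 5.1, and put

$$H=20\Lambda^{10}\varepsilon,\quad n'=\min\{n,\lfloor G^2/H^2\rfloor\},\quad D=\lfloor d/\Lambda\rfloor,\quad L'=\min\{L,\rho\sqrt{D/n'}\}.$$

The hypotheses give $n'\ge1$, $n'=\Omega(N/\Lambda^{20})$ and $D\ge\Lambda^2$. It suffices to prove the lower bound

$$\Omega\big(n'D(1+L'F_0/H^2)\big), \tag{10}$$

which is at least $\mathcal C/\Lambda^c$ for an absolute constant $c$.

Suppose $L'F_0/H^2\ge2$, and let $T=2^K$ be the largest power of two not exceeding this number. Apply Proposition D.1 with $n'$ components. Its conditions hold, and $1+(K+1)D\le d$; any remaining coordinates are unused. With $r=H/L'$, replace each $f_i$ by $10\varepsilon r f_i(\cdot/r)$.

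For finite $n$, repeat each component $\lfloor n/n'\rfloor$ times, pad with zero functions, and multiply by a factor of at most $2$ to preserve the mean. For $n=\infty$, sample uniformly from the $n'$ components.

On the event in Proposition D.1(1), the components have Lipschitz constant at most $H\sqrt{n'}\le G$. Their weak convexity constant is at most $L'\max\{1,\sqrt{n'/D}\}\le\rho$. The mean is $L$-smooth, with gap at most $H^2T/L'\le F_0$. Accuracy $\varepsilon$ corresponds to accuracy $1/10$ before scaling. Conditioned on this event, an algorithm with fewer than $T\lfloor n'D/2\rfloor$ evaluations succeeds with probability at most $0.1/0.95<2/3$. This proves (10).

If $L'F_0/H^2<2$, use instead the convex components $Q(y)-\langle\zeta_{i1},y\rangle$ on $\mathbb R^D$, scaled as above with $r=H/L$. On the event of Lemma D.2 they are admissible, since their scaled gap is at most $20\varepsilon r\le F_0$. Before scaling, a point with gradient norm at most $1/10$ lies within $1/10$ of $v_1$. Each evaluation is one linear measurement of one $\zeta_{i1}$. The covariance calculation in Section D.4 therefore shows that $\Omega(n'D)$ evaluations are needed, which is (10) in this case. □

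## E Proof of Theorem 6.1

*Upper bounds.* Replace $\widehat\nabla h_\xi$ by $h'_\xi$. The initial estimate now costs $\mathcal O(N)$ queries, by a full pass or a minibatch. A call to $\mathrm{Diff}$ costs $\mathcal O(Jb)=\widetilde{\mathcal O}(1+\bar w\sqrt d\rho\delta/\varepsilon^2)$, and its error analysis is unchanged.

If $N<n$, then $\bar w\le10\sqrt d\rho R$. By (3), an epoch costs $\widetilde{\mathcal O}(N)$, and the total is $\widetilde{\mathcal O}(\mathcal C/d)$.

For an arbitrary finite sum, use full passes and coarse probes, so that $\bar w=\widetilde{\mathcal O}(d\rho R)$. Take $m=\max\{1,\lfloor\sqrt n\,d^{-3/4}L/\rho\rfloor\}$. An epoch then costs $\widetilde{\mathcal O}(n)$, which gives the second bound.

*Lower bound.* In Section D.4, disclose the whole vector $\zeta_{it}$ at each query, and use rounds of $\lceil n/2\rceil$ queries. Before any query, at most $nD/2$ linear measurements have been made in the current round, so the probability estimates are unchanged. Blindness is an open condition in $x$. The disclosed data therefore determine $f_i$ on a neighborhood of a blind query, and hence determine its gradient. The rescaling of Section D.5 now gives (10) without the factor $D$, which is $\widetilde\Omega(\mathcal C/d)$. □
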